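# What Information Rates Guarantee on Multiple-Access Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the $K$-user multiple-access wiretap channel (MAC-WT), with leakage measured in variational distance. For given independent inputs, its coding theorems are stated in terms of two information rates per set of users. We determine the largest region that these numbers, when finite, guarantee. This is the intersection of the secrecy capacity regions of all channels that share them, with no bound on alphabet sizes. We find it for general channels, for information-stable channels, and for discrete memoryless channels with i.i.d. inputs. The three answers are explicit and can all differ. The converses hold for arbitrary stochastic encoders and rely on channels that scramble their inputs.

## I. Introduction

Since the work of Wyner [2] and Csiszár and Körner [3], secrecy rates have been expressed as differences of information quantities. With one transmitter, Hayashi [4] and Bloch and Laneman [5] showed that the difference of two spectral rates [6] is achievable on every channel. Athanasakos and Kalouptsidis [1], building on Steinberg's resolvability theory [7], stated a two-user analogue. It keeps the form of the memoryless region of Yassaee and Aref [8] and assumes neither ergodicity nor memorylessness. This raises the question of what those assumptions are worth. If only the information rates of a channel are known, which secrecy rates can be promised with the assumptions, and which without them?

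For memoryless channels there are several inner bounds. They use cooperative jamming [9] and helpers whose codewords need not be decoded [10]. The $K$-user region of Chen, Koyluoglu and Vinck [11] has been extended to strong secrecy [12] and to open messages [13], and semantic security is treated in [14]. Converses are known for special channels. He, Khisti and Yener [15] found the secure degrees of freedom of the two-user MIMO channel with an arbitrarily varying eavesdropper. Alignment outperforms Gaussian random coding on Gaussian channels [16], so a converse has to account for structured codes.

In this paper we answer the question for any number of users. For general channels the guarantee is a finite union of polytopes, which can be strictly smaller than the region stated in [1]. Information stability allows each user to code, to jam, or to transmit openly. Memorylessness adds coded time sharing among these choices, and nothing else. In particular, no inner bound that depends only on the mutual informations of the given inputs can improve on a simple specialization of [11].

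The direct parts use standard techniques. The main contribution is the three converses, which to our knowledge are new. The closest idea is that of Bandemer, El Gamal and Kim [17], who proved optimality within random code ensembles for interference networks without secrecy. We move the random codebook into the channel and leave the encoders unrestricted. That channel uncertainty defeats alignment is also a theme of [18]. The main difficulty lies in the memoryless case, where the channel scrambles one letter at a time while a code may have any structure across letters.

Section II gives the model. Section III states the theorem and proves the direct parts, Section IV proves the converses, and Section V concludes.

*Notation:* Logarithms are binary, $[K]=\{1,\dots,K\}$ and $x^+=\max(x,0)$. We write $X_S=(X_k)_{k\in S}$, and $R(S)=\sum_{k\in S}R_k$ for a vector $R$. The variational distance $V$ is the $L^1$ distance. "With high probability" means with probability tending to one as $n\to\infty$.

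## II. Channel model and coding scheme

A MAC-WT $W$ is a sequence of channels, indexed by $n$, with inputs $\mathbf X_1,\dots,\mathbf X_K$, legitimate output $\mathbf Y$ and eavesdropper output $\mathbf Z$. The alphabets are standard Borel and may depend on $n$. For each $n$, both marginal channels have densities with respect to $\sigma$-finite measures. A code consists of:

- independent messages $M_k$, uniform on finite sets $\mathcal M_k$, with $\mu_k=\log|\mathcal M_k|$;
- $K$ stochastic encoders with independent local randomness;
- a decoder that estimates $M=(M_1,\dots,M_K)$ from $\mathbf Y$.

Its error probability is $P_e$ and its leakage is $\mathcal L=V(p_{M\mathbf Z},p_Mp_{\mathbf Z})$. A vector $R\ge0$ is achievable if some sequence of codes has $\liminf\mu_k/n\ge R_k$ for all $k$ and $P_e+\mathcal L\to0$. The closure of the set of achievable vectors is $\mathsf C(W)$.

In [1] the receiver must also recover the local randomness. Such codes are a special case of ours, so our converses apply to them.

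## III. Guaranteed regions of the MAC-WT

### A. Information-spectrum profiles

Let $i(\cdot\,;\cdot\,|\,\cdot)$ denote conditional information density. A *system* is a channel together with independent inputs. Its *profile* is the pair of set functions

$$a(S)=\text{p-}\liminf\tfrac1n\, i(\mathbf X_S;\mathbf Y|\mathbf X_{S^c}),\qquad b(S)=\text{p-}\limsup\tfrac1n\, i(\mathbf X_S;\mathbf Z),$$

where $S\subseteq[K]$ and the limits are taken in probability, as in [6]. All profiles are assumed finite.

A system is *stable* if these normalized densities converge in probability to $a(S)$ and $b(S)$. It is *memoryless* if the channel is stationary and memoryless on finite alphabets and the inputs are i.i.d. Memoryless systems are stable, and their profiles consist of mutual informations.

The *guaranteed region* $\mathcal G_{\rm gen}(a,b)$ is the intersection of $\mathsf C(W)$ over all systems with profile $(a,b)$. Restricting the intersection to stable or to memoryless systems defines $\mathcal G_{\rm st}$ and $\mathcal G_{\rm mem}$. Each is the largest inner bound, valid on its class, that depends only on the profile.

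By Markov's inequality, every conditional information density satisfies

$$P[\,i<-s\,]\le2^{-s}.\tag{1}$$

With the chain rule, this shows that $a$ and $b$ are nondecreasing. In a stable system, $\frac1n i(\mathbf X_S;\mathbf Y)$ tends to

$$\beta(S)=a([K])-a(S^c).$$

Moreover, $b(F\cup G)+b(F\cap G)-b(F)-b(G)$ is then the limit of $\frac1n i(\mathbf X_{F\setminus G};\mathbf X_{G\setminus F}|\mathbf X_{F\cap G},\mathbf Z)$, and so is nonnegative. Thus $b$ is supermodular. The same holds for $\beta$, and hence $a$ is submodular.

A *mode* $\sigma=(T,J,O)$ is a partition of $[K]$ into coding, jamming and open users, with empty parts allowed. Put

$$a_\sigma(S)=a(J\cup(S\cap T))-a(J),\qquad b_\sigma(S)=b(O\cup(S\cap T))-b(O),$$

and $c_\sigma=a_\sigma-b_\sigma$. For a probability distribution $\lambda$ on the $3^K$ modes, let $a_\lambda,b_\lambda,c_\lambda$ be the corresponding averages. Finally, let

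$$\mathcal P(c)=\{R\ge0:\ R(S)\le c(S)\text{ for all }S\subseteq[K]\}.$$

**Theorem:**

(i) *For all finite nondecreasing set functions $a,b$ that vanish at $\emptyset$,*

$$\mathcal G_{\rm gen}(a,b)=\big\{R\ge0:\ \exists\,r\in\mathbb R_+^K\text{ with }b(S)\le r(S)\le a(S)-R(S)\text{ whenever }R(S)>0\big\}.\tag{2}$$

*Some finite-alphabet system with profile $(a,b)$ has exactly this secrecy capacity region.*

(ii) *If $(a,b)$ is the profile of a stable system, then*

$$\mathcal G_{\rm st}(a,b)=\bigcup_\sigma\mathcal P(c_\sigma).$$

*Some stable system with profile $(a,b)$ has exactly this secrecy capacity region.*

(iii) *If $(a,b)$ is the profile of a memoryless system, then*

$$\mathcal G_{\rm mem}(a,b)=\bigcup_\lambda\mathcal P(c_\lambda).$$

*For each $\eta>0$, some memoryless system with profile exactly $(a,b)$, on alphabets depending on $\eta$, has $\mathsf C(W)\subseteq\bigcup_\lambda\mathcal P(c_\lambda+\eta)$.*

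*Remark 1:* Let $K=2$ and write the arguments of $a,b$ as subscripts. For $R_1,R_2>0$, eliminating $r$ from (2) gives $R_k\le a_k-b_k$ and

$$R_1+R_2\le\min(a_{12},a_1+a_2)-\max(b_{12},b_1+b_2).$$

On the $k$th axis the condition is $R_k\le[\min(a_k-b_k,\ a_{12}-b_{12})]^+$.

The sum bound stated in [1] is $a_{12}-b_{12}$. The other sum bounds are redundant for stable systems, but not in general. If $a\equiv3$ and $b\equiv2$ on nonempty sets, the region of [1] has closure $R_1+R_2\le1$. On the channel of part (i), however, no pair with both rates positive is achievable. The theorem of [1] therefore needs this correction. A bound of the form $a_{12}-b_1-b_2$ already appears in the MIMO model of [15].

*Remark 2:* The region in (iii) is a specialization of [11, Theorem 7], in which the time-sharing variable carries the mode and the open inputs. What is new is its optimality.

*Example:* Take uniform inputs in $\mathbb F_2^3$, with $Y=X_1+\Pi X_2$ and $Z=X_2+\Pi X_1$, where $\Pi$ has rank two. On the sets $(\{1\},\{2\},\{1,2\})$ we have $a=(3,2,3)$ and $b=(0,1,3)$. The vector $c_\sigma$ equals $(3,1,0)$, $(1,0,1)$, $(0,-1,-1)$ or $0$ when $T$ is $\{1,2\}$, $\{1\}$, $\{2\}$ or $\emptyset$, respectively. Hence

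$$\mathcal G_{\rm gen}=\{0\},\qquad\mathcal G_{\rm st}=[0,1]\times\{0\},\qquad\mathcal G_{\rm mem}=\{R\ge0:R_1+2R_2\le1\}.$$

For the last equality, every mode has $c_\sigma(\{2\})+c_\sigma(\{1,2\})\le1$, and weights $R_2$ and $1-R_2$ on the first two vectors attain the bound. The same six numbers thus guarantee a point, a segment or a triangle. In particular, $\mathcal G_{\rm mem}$ can exceed the convex hull of $\mathcal G_{\rm st}$.

The proof starts with the achievability of (2), from which the other two direct parts follow.

### B. Reliability analysis

Fix a system with profile $(a,b)$, a vector $R\ne0$ in the right side of (2), and a corresponding $r$. Let $T=\{k:R_k>0\}$, and let $\mathcal S$ be the family of sets that meet $T$. Choose $0<\gamma<\min_{k\in T}R_k/(2K)$.

*Codebook generation:* Let $|\mathcal M_k|=\lceil2^{n(R_k-2K\gamma)}\rceil$ for $k\in T$, and $|\mathcal M_k|=1$ otherwise. Every user has an auxiliary set of size $|\mathcal M_k'|=\lceil2^{n(r_k+\gamma)}\rceil$. Draw all codewords $\mathbf x_k(m_k,j_k)$, $j_k\in\mathcal M'_k$, independently from $p_{\mathbf X_k}$. For $S\in\mathcal S$,

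$$\prod_{k\in S}|\mathcal M_k||\mathcal M'_k|\le4^K2^{n(a(S)-\gamma)},\qquad\prod_{k\in S}|\mathcal M_k'|\ge2^{n(b(S)+\gamma)}.\tag{3}$$

*Encoding:* User $k$ picks $j_k$ uniformly and sends $\mathbf x_k(m_k,j_k)$.

*Decoding:* The receiver looks for a unique $m$ such that, for some $j$, the tuple $\mathbf x=\mathbf x(m,j)$ satisfies $i(\mathbf x_S;\mathbf y|\mathbf x_{S^c})>n(a(S)-\gamma/2)$ for all $S\in\mathcal S$.

**Lemma 1:** $E[P_e]\to0$.

*Proof.* The transmitted tuple passes the test with high probability. A tuple with a wrong message differs from it in the indices of exactly some set $S\in\mathcal S$. Its codewords on $S$ are independent of $(\mathbf X_{S^c},\mathbf Y)$. By Markov's inequality, it passes with probability at most $2^{-n(a(S)-\gamma/2)}$. By (3), the union bound over such tuples is at most $8^K2^{-n\gamma/2}$. ∎

### C. Secrecy analysis

We use the second-moment form of soft covering, as in [19], conditioned on the codebooks of the users outside $T$.

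**Lemma 2:** $E[\mathcal L]\to0$.

*Proof.* Let $q$ be the law of $\mathbf Z$ in the system, and let $\tau_S=n(b(S)+\gamma/2)$. Define

$$f(\mathbf x,\mathbf z)=2^{i(\mathbf x;\mathbf z)}\,\mathbb 1\{i(\mathbf x_S;\mathbf z)\le\tau_S\text{ for all }S\in\mathcal S\}.$$

Let $f_m(\mathbf z)$ be the average of $f(\mathbf x(m,j),\mathbf z)$ over $j$. The expected distance between $p_{\mathbf Z|M=m}$ and $f_mq$ is the probability that some threshold $\tau_S$ is exceeded, which tends to zero.

Let $\bar f(\mathbf z)$ be the conditional mean of $f_m(\mathbf z)$ given the codebooks outside $T$. It does not depend on $m$. Consider two terms of the average whose indices agree exactly on $S$. If $S\notin\mathcal S$, they are conditionally independent. If $S\in\mathcal S$, their expected conditional covariance is at most

$$E\big[E[f(\mathbf X,\mathbf z)|\mathbf X_S]^2\big]\le2^{\tau_S}E[f(\mathbf X,\mathbf z)]\le2^{\tau_S}.$$

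Such pairs form a fraction at most $1/\prod_{k\in S}|\mathcal M'_k|$ of all pairs. By (3),

$$E[(f_m(\mathbf z)-\bar f(\mathbf z))^2]\le2^K2^{-n\gamma/2}.$$

Hence $E[V(p_{\mathbf Z|M=m},\bar fq)]\to0$ uniformly in $m$. By the triangle inequality, $\mathcal L$ is at most twice the average of these distances. ∎

Letting $\gamma\to0$ proves the direct part of (i).

For (ii), fix a mode $(T,J,O)$ and form a derived channel. It replaces the inputs of $J\cup O$ by fresh samples from their input laws, and shows the samples of $O$ to both receivers. By stability and the chain rule, its profile is $(a_\sigma,b_\sigma)$. For (iii), do this letter by letter, with modes drawn i.i.d. from $\lambda$ and shown to both receivers. The profile is then $(a_\lambda,b_\lambda)$. We treat both cases together, taking $\lambda$ to be a point mass in (ii).

Frank's separation theorem [20] states that if a supermodular function lies below a submodular one, and both vanish at $\emptyset$, then some additive function lies between them. For $R\in\mathcal P(c_\lambda)$ it gives $r$ with

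$$b_\lambda(S)\le r(S)\le a_\lambda(S)-R(S)\quad\text{for all }S.$$

Here $r_k\ge b_\lambda(\{k\})\ge0$, so $R$ lies in the secrecy capacity region of the derived channel.

The shown variables are independent of $M$, so $P_e+\mathcal L$ is an average over them. Fix a value that is no worse than the average, and let the jamming users draw their samples locally. This gives a code for the original channel and completes the direct parts.

## IV. Converse for the guaranteed regions

Every code satisfies, for all $s>0$,

$$P[i(M;\mathbf Y)\le\mu([K])-s]\le P_e+2^{-s},\qquad P[i(M;\mathbf Z)>s]\le\mathcal L/2+2^{-s}.\tag{4}$$

The first inequality is the Verdú–Han lemma [21]. The second holds because the event has probability at most $2^{-s}$ under $p_Mp_{\mathbf Z}$. We construct channels on which both densities can be evaluated for every code. The outer regions in the Theorem are closed, so it suffices to consider achievable vectors.

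### A. Scrambled channels

Let $p$ be a probability law. A random map $\pi$ on a finite set is a *$p$-scrambler* if every $\pi(u)$ has law $p$ and, for $u'\ne u$, the conditional law of $\pi(u')$ given $\pi(u)$ is at most $2p$. A table with i.i.d. entries of law $p$ is a $p$-scrambler. A uniformly random affine bijection of a finite vector space is a scrambler for the uniform law.

Let $\Omega$ be a finite index set, and let $M$ and $U=(U_e)_{e\in\Omega}$ be finite-valued, with any joint law. Let the maps $\pi_e$ be $p_e$-scramblers, independent of each other and of $(M,U)$. Put $X_e=\pi_e(U_e)$, so that $X$ has law $\prod_e p_e$. Pass $X$ through a channel with density $w(y|x)$ to obtain $Y$.

For $D\subseteq\Omega$, let $w_D(y|x_D)$ be the average of $w(y|x)$ over the coordinates outside $D$. Define the random set functions

$$I_Y(D)=\log\frac{w_D(Y|X_D)}{w_\emptyset(Y)},\qquad h(D)=-\log p(U_D),\qquad h'(D)=-\log p(U_D|M).$$

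**Lemma 3:** *With probability at least $1-4\cdot2^{-s}$,*

$$\Big|\,i(M;\pi,Y)-\max_D[I_Y(D)-h'(D)]+\max_D[I_Y(D)-h(D)]\,\Big|\le3|\Omega|+2s.$$

*Proof.* Put $\Phi=\max_D2^{-h(D)}w_D(Y|X_D)$. We compare it with $p(Y|\pi)=\sum_up(u)\,w(Y|\pi(u))$.

For the upper bound we average over the unused entries of $\pi$, as in [22]. Given $(U,X,Y)$, the scramblers remain independent, each conditioned only on $\pi_e(U_e)=X_e$. If $u$ agrees with $U$ exactly on $D$, the conditional mean of $w(Y|\pi(u))$ is therefore at most $2^{|\Omega|}w_D(Y|X_D)$. Such $u$ have total probability at most $2^{-h(D)}$. Summing over $D$ gives

$$E[p(Y|\pi)\,|\,U,X,Y]\le2^{2|\Omega|}\Phi.$$

Thus $p(Y|\pi)\le2^{2|\Omega|+s}\Phi$, except with probability $2^{-s}$.

For the lower bound, note that $p(Y|\pi)\ge2^{-h(D)}p(Y|\pi,U_D)$. Since $w_D(\cdot|X_D)$ is a density determined by $(\pi,U_D)$,

$$E\left[\frac{w_D(Y|X_D)}{p(Y|\pi,U_D)}\right]\le1.$$

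Markov's inequality and a union bound over $D$ give $p(Y|\pi)\ge2^{-|\Omega|-s}\Phi$, except with probability $2^{-s}$.

Conditioning on $M$ gives the same two bounds for $p(Y|\pi,M)$, with $h'$ in place of $h$. The claim follows because $i(M;\pi,Y)=\log[p(Y|\pi,M)/p(Y|\pi)]$. ∎

Now let $\Omega=[K]\times[\ell]$, which indexes users and slots. Suppose that the pairs $(M_k,(U_{k,t})_t)$ are independent over $k$, with $M_k$ uniform on $2^{\mu_k}$ values. Let $Y$ and $Z$ both arise from $U$ as above. Their scramblers may be equal or different, and we write $\pi$ for either.

Fix a stable profile $(a,b)$ and a number $N>0$. With $D_t=\{k:(k,t)\in D\}$, put

$$A(D)=N\sum_t\beta(D_t),\qquad B(D)=N\sum_tb(D_t).$$

Let $\xi$ be the largest of $|I_Y(D)-A(D)|$ and $|I_Z(D)-B(D)|$ over all $D\subseteq\Omega$. The next lemma extracts a schedule of modes from an arbitrary code.

**Lemma 4:** *With probability at least $1-10\cdot2^{-s}$, there are modes $\sigma_1,\dots,\sigma_\ell$ such that, for all $S\subseteq[K]$,*

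$$i(M;\pi,Y)-i(M;\pi,Z)\le\mu(S^c)+N\sum_tc_{\sigma_t}(S)+4\xi+10K\ell+6s.\tag{5}$$

*Proof.* For $F\subseteq\Omega$, write $F^S=F\cap(S\times[\ell])$ and $g(F)=h(F)-h'(F)=i(M;U_F)$. By independence, $h'$ and $g$ are additive over users. Uniformity of the messages gives $g(F^S)=i(M_S;U_{F^S})\le\mu(S)$.

Let $\Delta=2K\ell+s$. Except with probability $2\cdot2^{-s}$, all $F,G\subseteq\Omega$ satisfy

$$g(F)\le g(G)+\Delta\quad\text{if }F\subseteq G,\tag{6}$$

$$h'(F\cup G)+h'(F\cap G)\le h'(F)+h'(G)+\Delta.\tag{7}$$

Indeed, these follow from (1) applied to $i(M;U_{G\setminus F}|U_F)$ and to $i(U_{F\setminus G};U_{G\setminus F}|U_{F\cap G},M)$, with a union bound over $4^{K\ell}$ pairs. Assume also that the bound of Lemma 3 holds for both receivers, and put $\delta=2\xi+3K\ell+2s$.

Let $D$ maximize $A-h'$ and let $E$ maximize $B-h$. Neither set depends on $S$. Given $S$, put $C=(D\setminus E)^S$. Lemma 3 yields

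$$i(M;\pi,Y)\le A(D)-h'(D)-A(D\setminus C)+h(D\setminus C)+\delta,$$

$$i(M;\pi,Z)\ge B(E\cup C)-h'(E\cup C)-B(E)+h(E)-\delta.$$

The left side of (5) is therefore at most

$$[A(D)-A(D\setminus C)]-[B(E\cup C)-B(E)]+\Gamma_1+\Gamma_2+2\delta,\tag{8}$$

where

$$\Gamma_1=g(D\setminus C)-g(E),\qquad\Gamma_2=h'(E\cup C)-h'(E)-h'(D)+h'(D\setminus C).$$

By additivity and (6),

$$\Gamma_1=g(D^{S^c})+g(D^S\cap E)-g(E)\le\mu(S^c)+\Delta.$$

In $\Gamma_2$ the users outside $S$ cancel, so (7) gives

$$\Gamma_2=h'(D^S\cup E^S)+h'(D^S\cap E^S)-h'(D^S)-h'(E^S)\le\Delta.$$

Define $\sigma_t$ by

$$T_t=D_t\setminus E_t,\qquad J_t=[K]\setminus D_t,\qquad O_t=D_t\cap E_t.$$

Then $C_t=S\cap T_t$, and the definition of $\beta$ gives $\beta(D_t)-\beta(D_t\setminus C_t)=a_{\sigma_t}(S)$. Since $O_t\subseteq E_t$ and $C_t\cap E_t=\emptyset$, supermodularity gives $b(E_t\cup C_t)-b(E_t)\ge b_{\sigma_t}(S)$. Substituting into (8) proves (5). ∎

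### B. General channels

Fix an integer $L>\max(a([K]),b([K]))$. User $k$ sends $U_k\in\mathbb F_{2^{nL}}$, viewed as a bit string. The channel draws a uniform nonempty state $S\subseteq[K]$ and independent uniform affine bijections $\pi_k$ of this field. Put $X_k=\pi_k(U_k)$. Let $Y_S$ and $Z_S$ be the first $\lfloor na(S)\rfloor$ and the first $\lfloor nb(S)\rfloor$ bits of $\sum_{k\in S}X_k$. The outputs are

$$\mathbf Y=(S,\pi,X_{S^c},Y_S),\qquad\mathbf Z=(S,\pi,Z_S).$$

They have $O(n)$ bits, so they fit into $n$ letters of a fixed finite alphabet.

Take uniform inputs and a nonempty $F\subseteq[K]$. In state $S$, the density $i(U_F;\mathbf Y|U_{F^c})$ equals $\lfloor na(S)\rfloor$ if $F\subseteq S$, and is at least $nL$ otherwise. The density $i(U_F;\mathbf Z)$ equals $\lfloor nb(S)\rfloor$ if $S\subseteq F$, and is zero otherwise. Since $a$ and $b$ are nondecreasing, the profile is $(a,b)$.

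Let a sequence of codes achieve $R\ne0$, and fix $S$ with $R(S)>0$. Given state $S$, the error probability and leakage are at most $2^KP_e$ and $2^K\mathcal L$. The pair $(\pi_{S^c},X_{S^c})$ is independent of $(M_S,\pi_S,Y_S)$, so $M_S$ is decodable from $(\pi_S,Y_S)$. It is also secret from $(\pi_S,Z_S)$.

Apply (4) and Lemma 3 to $M_S$, with $\Omega=S$ and $s=\sqrt n$. Here $I_Y(S)=\lfloor na(S)\rfloor$ and $I_Z(S)=\lfloor nb(S)\rfloor$, and both functions vanish on proper subsets of $S$. Writing $\phi(x)=(x-h'(S))^+-(x-h(S))^+$, we obtain with high probability

$$\phi(na(S))\ge nR(S)-o(n),\qquad\phi(nb(S))\le o(n).$$

The first inequality forces $h(S)>h'(S)$, and so

$$\phi(x)=\min\{(x-h'(S))^+,\ h(S)-h'(S)\}.$$

It then shows that both $na(S)-h'(S)$ and $h(S)-h'(S)$ are at least $nR(S)-o(n)$. The second inequality can therefore hold only if $nb(S)-h'(S)\le o(n)$. Thus

$$nb(S)-o(n)\le h'(S)\le n(a(S)-R(S))+o(n).\tag{9}$$

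The event (9) concerns only $(M,U)$, whose law does not depend on the state. For large $n$, one realization therefore satisfies (9) for every $S$ with $R(S)>0$. At this realization put $r_k^{(n)}=-\frac1n\log p(U_k|M_k)\ge0$, so that $h'(S)=nr^{(n)}(S)$. These vectors are bounded, by (9) with $S=[K]$. Any limit point satisfies the constraints in (2). This proves (i).

### C. Stable channels

Start from a stable system with profile $(a,b)$, and take $L$ as before. User $k$ sends $U_k\in\{0,1\}^{nL}$. The new channel draws independent tables $\pi_k$ with i.i.d. entries of law $p_{\mathbf X_k}$. It sends the words $\pi_k(U_k)$ through the original channel and appends $\pi$ to both outputs.

To find its profile under uniform inputs, apply Lemma 3 with $\Omega=[K]$, $M=U_S$ and $s=\sqrt n$. In probability,

$$\tfrac1n\, i(U_S;\pi,\mathbf Y)\to\max_D[\beta(D)-L|D\setminus S|]-\max_D[\beta(D)-L|D|]=\beta(S).$$

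Likewise $\frac1n i(U_S;\pi,\mathbf Z)\to b(S)$. By the chain rule, the new system is stable with profile $(a,b)$.

For codes achieving $R$, apply Lemma 4 with $\ell=1$, $N=n$ and $s=\sqrt n$. Stability of the original system gives $\xi/n\to0$ in probability. Together with (4), this provides for each large $n$ a mode $\sigma$ such that $\mu(S)\le nc_\sigma(S)+o(n)$ for all $S$. Some mode occurs infinitely often, and $R\in\mathcal P(c_\sigma)$ for that mode. This proves (ii).

### D. Memoryless channels

Start from a memoryless system with channel $W$ and input laws $p_k$ on $\mathcal X_k$. We scramble blocks of $N$ letters and restore the normalization by erasures. A small extra input keeps the profile exact even when the input probabilities are irrational. Below, $\kappa$ denotes constants that depend only on the starting system.

*Construction:* Let $d=\max_k|\mathcal X_k|^N$ and $Q=2KNd$. By rounding down, choose integers $0\le n_k(x)\le Qp_k^N(x)$, for $x\in\mathcal X_k^N$, with sum $Q-d$. Then $\hat p_k=(Qp_k^N-n_k)/d$ is a probability distribution.

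Label $Q-d$ points of $[Q]$ with words, using the word $x$ exactly $n_k(x)$ times, and leave the other $d$ points blank. Let $f_k(v,x')$ be the label of $v$, or $x'$ if $v$ is blank. If $v$ is uniform and $x'\sim\hat p_k$ is independent of it, then $f_k(v,x')\sim p_k^N$.

The memoryless channel $W_N$ has inputs $(u_k,x'_k)\in[Q]\times\mathcal X_k^N$. With probability $1-1/N$ it erases both outputs. Otherwise it draws independent uniform permutations $\rho_k$ of $[Q]$, sends the words $f_k(\rho_k(u_k),x'_k)$ through $N$ uses of $W$, and appends $\rho$ to both outputs.

Take $u_k$ uniform and $x'_k\sim\hat p_k$, all independent. Given $\rho$, the transmitted words are independent with laws $p_k^N$. The profile of $W_N$ is therefore exactly $(a,b)$.

*Reduction to scramblers:* Let codes for $W_N$ achieve $R$. The quantity $P_e+\mathcal L$ is an average over erasure patterns. We may thus fix patterns with $\ell$ unerased slots such that $\ell/n\to1/N$ and the conditional error and leakage vanish. Let $Y$ and $Z$ collect the outputs of $W$ in these slots.

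For each $e=(k,t)$, draw independent words $\hat X_e(u)\sim\hat p_k$, $u\in[Q]$, and put

$$\pi_e(u)=f_k(\rho_e(u),\hat X_e(u)).$$

This is a $p_k^N$-scrambler, because $Q/(Q-1)\le2$. Let $\bar Y,\bar Z$ be the outputs when the words $\pi_e(U_e)$ are sent instead. Couple them to equal $Y,Z$ in every slot where no $\rho_e(U_e)$ is blank. Call the other slots exceptional. Slots are exceptional independently, each with probability at most $Kd/Q=1/(2N)$. With high probability there are at most $\ell/N$ of them.

Let $\Lambda$ record the exceptional slots and the values of $Y$ and $\bar Y$ there. If there are more than $\ell/N$ such slots, set $\Lambda=*$. Then $\Lambda$ takes at most $2^{\kappa\ell}$ values. With $\Theta=(\rho,\hat X)$, we have

$$i(M;\rho,Y)=i(M;\Theta,Y),\qquad i(M;\pi,\bar Y)=i(M;\Theta,\bar Y).$$

Appending $\Lambda$ to either observation adds a conditional information density. Except with probability $2\cdot2^{-s}$, this lies in $[-s,\kappa\ell+s]$. The lower bound is (1). The upper bound holds because the density is at most the conditional self-information of $\Lambda$. When $\Lambda\ne*$, the pairs $(Y,\Lambda)$ and $(\bar Y,\Lambda)$ determine each other. Taking $s=\sqrt\ell$, we get with high probability

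$$|i(M;\rho,Y)-i(M;\pi,\bar Y)|\le\kappa\ell.\tag{10}$$

The same bound holds for $Z$ and $\bar Z$.

*Rate bound:* Apply Lemma 4 to $\bar Y$ and $\bar Z$. Whatever the code, the words $\pi_e(U_e)$ are independent with laws $p_k^N$. Hence $I_{\bar Y}(D)=\sum_tI_t(D_t)$, where the functions $I_t$ are i.i.d. Each $I_t(S)$ is a sum of $N$ i.i.d. bounded terms with mean $\beta(S)$, so

$$E\max_S|I_t(S)-N\beta(S)|\le\kappa\sqrt N.$$

The same holds for $\bar Z$, with $b$ in place of $\beta$. By the law of large numbers, $\xi\le\kappa\ell\sqrt N$ with high probability.

Combining (4), (5) and (10), for each large $n$ there are modes with

$$\mu(S)\le N\sum_{t=1}^\ell c_{\sigma_t}(S)+\kappa\ell\sqrt N\quad\text{for all }S.$$

Divide by $n$, and let $\lambda$ be a limit point of the empirical distributions of the modes. Then $R\in\mathcal P(c_\lambda+\kappa/\sqrt N)$. Since $N$ is arbitrary and the set of distributions $\lambda$ is compact, (iii) follows. ∎

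Scramblers also arise from fading. Let $X_k\in\mathbb F_q^{d_k}$ and

$$Y=\sum_kG_kH_kX_k,\qquad Z=\sum_kG'_kH'_kX_k.$$

Here $G_k,G'_k$ are fixed matrices. The matrices $H_k,H'_k$ are independent and uniform among invertible matrices. They are redrawn at every use and known only at the corresponding receiver.

**Corollary:** *If $(a,b)$ is the profile of this channel under uniform inputs, then for all $q$, all dimensions and all $G_k,G'_k$,*

$$\bigcup_\lambda\mathcal P(c_\lambda)\subseteq\mathsf C(W)\subseteq\bigcup_\lambda\mathcal P(c_\lambda+10K).$$

*Proof.* The first inclusion follows from (iii). For the second, each receiver can add known uniform shifts, which turn the fading maps into uniform affine bijections. Linear channels with uniform inputs have constant information densities, so $\xi=0$. Apply (4) and Lemma 4 with $N=1$, $\ell=n$ and $s=\sqrt n$, and pass to a limit point $\lambda$ as above. ∎

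## V. Conclusion

We have found the best inner bounds for the $K$-user MAC-WT that can be stated in terms of a finite information profile, for general, stable and memoryless systems. With one user, all three equal $[0,(a-b)^+]$. With two users, stability and memorylessness can already each enlarge the guarantee. A particular channel may support higher rates, and we do not determine the capacity region of an arbitrary given channel. Any larger inner bound for one of these classes must, however, use more about the channel than its profile.
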